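# A reflection principle for making PAC-Bayes bounds time-uniform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-uniform PAC-Bayes bounds are usually obtained by reopening the proof of a fixed-time bound and finding a martingale in it. We ask whether the statement of the bound is enough, and show that it is. Take exchangeable data and losses in $[0,1]$. Any risk bound that is monotone in the empirical risk, and holds for all posteriors at sample size $n$ with probability $1-\delta$, holds at all sample sizes $t\ge n$ with probability $1-2\delta$ once $1/n$ is added to the empirical risk. No prior, divergence or moment bound is involved. The factor $2$ is optimal, and $1/n$ cannot be lowered below $(\log 2)/n$. Every family of such bounds therefore has a version for all times, with overhead $(1+o(1))\log\log t$ and a vanishing relative lag in the sample size. A variant covers arbitrary unbounded losses. We also show that the lag which Chugg, Wang and Ramdas hoped to remove from their bound for convex functions cannot be removed. The main tool is that the sum of a sample drawn without replacement from $[0,1]$-valued numbers has a median within one of its mean.

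## 1 Introduction

A PAC-Bayes bound controls the risk of a randomized predictor by its empirical risk, simultaneously for all posteriors. The classical bounds (McAllester, 1999; Seeger, 2002; Maurer, 2004) concern a sample size chosen in advance. Chugg, Wang and Ramdas (2023), henceforth CWR, showed that many of them extend to all sample sizes. Their recipe finds a supermartingale or reverse submartingale underneath the bound, mixes it over the prior, changes measure, and applies Ville's inequality.

This recipe takes a proof as its input. It does not cover a bound proved without such a process, or a threshold calibrated numerically at one confidence level. The general-purpose alternative in the PAC-Bayes literature is a union bound over time, whose overhead is of order $\log t$ (Rodríguez-Gálvez et al., 2024). This suggests a question:

> *Is time-uniformity a feature of certain proofs, or does it follow from the fixed-time statement itself?*

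We show that it follows from the statement, at the price one pays for a single Brownian motion under the reflection principle. The argument has three ingredients: (A) the conditional probability that the fixed-time bound fails, which is always a forward or reverse martingale; (B) Ville's inequality at level $1/2$; and (C) a median inequality, which replaces the symmetry of Brownian motion.

### 1.1 Setting

The data $(Z_t)_{t\ge1}$ are exchangeable, with values in a measurable space $\mathcal Z$. The loss $f:\mathcal Z\times\Theta\to\mathbb R_{\ge0}$ is measurable, and $\mathcal M(\Theta)$ is the set of distributions on $\Theta$. For $\rho\in\mathcal M(\Theta)$ put
$$f_\rho(z)=\mathbb E_{\theta\sim\rho}f(z,\theta),\qquad \widehat R_t(\rho)=\frac1t\sum_{i=1}^tf_\rho(Z_i),\qquad R(\rho)=\mathbb Ef_\rho(Z_1).$$
We identify $\theta$ with its point mass. For unbounded losses we consider only those $\rho$ for which $f_\rho$ is finite.

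**Definition 1.** An *$(n,\delta)$-bound* is a function $B:\mathbb R\times\mathcal M(\Theta)\to[-\infty,\infty]$, nondecreasing in its first argument, such that
$$R(\rho)\le B(\widehat R_n(\rho),\rho)\quad\text{for all }\rho\tag{1}$$
whenever $(Z_1,\dots,Z_n)$ lies in some measurable set $A$ of probability at least $1-\delta$.

The function $B$ may depend arbitrarily on $\rho$, on a prior, and on the distribution of the data. Thus Definition 1 includes PAC-Bayes bounds with any divergence, Occam bounds and uniform convergence bounds. One can of course keep quoting (1) as more data arrive. Like CWR, we want a bound in terms of the *current* empirical risk $\widehat R_t$, since that is what the learner optimizes.

### 1.2 Contributions and Outline

Our main result (Theorem 3.2) implies that for losses in $[0,1]$, every $(n,\delta)$-bound satisfies, with probability at least $1-2\delta$,
$$R(\rho)\le B\big(\widehat R_t(\rho)+1/n,\ \rho\big)\quad\text{for all }t\ge n\text{ and all }\rho.\tag{2}$$
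We call the term $1/n$ the *slack*. To get widths that shrink with $t$, one uses at time $t$ the bound for an earlier sample size $\bar t$. We call $t/\bar t$ the *lag*. Table 1 compares the resulting conversions.

| Method | Input | Overhead added to $\log(1/\delta)$ | Lag |
|---|---|---|---|
| Union bound (Rodríguez-Gálvez et al., 2024) | any bound | order $\log t$ | none |
| Reverse submartingales (Manole and Ramdas, 2023; CWR) | a moment bound for a convex statistic | order $\log\log t$ | a constant $>1$ |
| Corollary 4.2 | any bound, losses in $[0,1]$ | $(1+o(1))\log\log t$ | $1+o(1)$, with slack $1/\bar t$ |
| Corollary 5.3 | any bound, any loss | $(1+o(1))\log\log t$ | at most $3$, with no slack |

*Table 1: Conversions from fixed-time to time-uniform bounds.*

We also prove that the factor $2$, the slack and the lag are all needed. After their Corollary 5.1 (arXiv numbering), CWR remark that they could not prove that result without its lag. Proposition 6.3 shows that the lag-free version is false.

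Several ideas in our proof are old. Passing from a maximum to an endpoint through conditional medians is Lévy's argument. For empirical processes without symmetry, it is usually run with Chebyshev's inequality (see Shorack and Wellner, 1986). This leaves a slack of order $n^{-1/2}$, comparable to the bound itself. Montgomery-Smith (1993) avoids slack for norms of i.i.d. sums, but loses a constant factor in the threshold. The forward form of (A) is the stochastic curtailment of Lan et al. (1982), developed by Koning and van Meer (2025). The reverse form is a U-statistic, and thresholding it at $1/2$ is a majority vote as in Gasparin and Ramdas (2024).

For Bernoulli summands, (C) goes back to Jogdeo and Samuels (1968). Posterior averages are not binary, so we need it for arbitrary values sampled without replacement. Höglund's (1978) Berry–Esseen theorem gives this with an unspecified constant. We obtain the constant one by combining the zero-free-region method of Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021) with the smoothing technique of Prawitz (1972). To our knowledge, (2) is new even with an unspecified constant in the slack.

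*Outline.* Section 2 gives background and Section 3 the master theorem. Sections 4 and 5 treat bounded and general losses, and Section 6 gives lower bounds. Appendix A contains omitted proofs, and Appendix B proves the median inequality.

## 2 Background

*Notation.* We write $Z^t=(Z_1,\dots,Z_t)$, and $Z_S$ for the subsample indexed by a set $S$. The empirical measure of $Z^t$ is $P_t$, so that $P_tg=t^{-1}\sum_{i\le t}g(Z_i)$. For $z\in\mathcal Z^n$ we put $g[z]=n^{-1}\sum_{i\le n}g(z_i)$.

The exchangeable reverse filtration $(\mathcal E_t)$ is generated by the functions of the data that are symmetric in their first $t$ arguments. If $h:\mathcal Z^n\to\mathbb R$ is bounded, measurable and symmetric, then for $t\ge n$,
$$\mathbb E[h(Z^n)\mid\mathcal E_t]=\binom tn^{-1}\sum_{S\subseteq[t],\,|S|=n}h(Z_S).$$
This U-statistic is therefore a reverse martingale (Berk, 1966).

**Lemma 2.1** (Ville's inequalities; CWR, Section 2). *Let $(M_t)_{t\ge t_0}$ be a nonnegative martingale or reverse martingale. For $u>0$, $\mathbb P(\exists t\ge t_0:M_t\ge u)\le\mathbb EM_{t_0}/u$.*

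## 3 A General Reflection Principle

We begin with ingredient (C), which is proved in Appendix B.

**Theorem 3.1** (Median inequality). *Let $Y$ be the sum of $n$ draws without replacement from $x_1,\dots,x_t\in[0,1]$, or a finite sum of independent $[0,1]$-valued random variables. Then $\mathbb P(Y<\mathbb EY+1)\ge1/2$ and $\mathbb P(Y>\mathbb EY-1)\ge1/2$.*

The master theorem concerns an arbitrary set $A$ of good samples. It says that no bounded function ever has an empirical mean much below its means on all good samples.

**Theorem 3.2** (Master theorem). *Let $A\subseteq\mathcal Z^n$ be measurable, with $\mathbb P(Z^n\in A)\ge1-\delta$.*

*(a) With probability at least $1-2\delta$, for every $t\ge n$ and every $g:\mathcal Z\to[0,1]$ there is $z\in A$ with*
$$g[z]<P_tg+\frac1n.$$

*(b) Suppose the data are i.i.d. with law $P$. With probability at least $1-2\delta$, for every $t\le n$ and every measurable $g:\mathcal Z\to[0,1]$ there is $z\in A$ with*
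$$g[z]<\frac tnP_tg+\Big(1-\frac tn\Big)Pg+\frac1n.$$

*(c) For i.i.d. data, the conclusions of (a) and (b) hold together with probability at least $1-3\delta$.*

*Proof.* Adding to $A$ all permutations of its elements creates no new value of $g[z]$, so we may assume that $A$ is symmetric. We may also assume that $\delta=\mathbb P(Z^n\notin A)$.

(a) Let $U_t$ be the fraction of $n$-subsets $S\subseteq[t]$ with $Z_S\notin A$. This is a reverse martingale with mean $\delta$. By Lemma 2.1, with probability at least $1-2\delta$ we have $U_t<1/2$ for all $t\ge n$.

Fix such a realization, and fix $t$ and $g$. Draw an $n$-subset $S\subseteq[t]$ uniformly. Then $Z_S\in A$ with probability greater than $1/2$. Theorem 3.1, applied to $x_i=g(Z_i)$, gives $g[Z_S]<P_tg+1/n$ with probability at least $1/2$. Some $S$ therefore has both properties, and we take $z=Z_S$.

(b) Let $F_t=P^{n-t}\{z':(Z^t,z')\notin A\}$. This is a martingale with mean $\delta$, so with probability at least $1-2\delta$ it stays below $1/2$. Fix such a realization, and fix $t$ and $g$. Complete $Z^t$ to a sample $z$ with $n-t$ fresh draws from $P$. Then $z\in A$ with probability greater than $1/2$. By Theorem 3.1, the required inequality holds with probability at least $1/2$. Again some completion has both properties.

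(c) We have $U_n=F_n=\mathbf 1\{Z^n\notin A\}$. The two exceptional events thus share an event of probability $\delta$, and their union has probability at most $3\delta$. ∎

The exceptional event does not depend on $g$, which is why uniformity over posteriors costs nothing. Ville's inequality is still present, but it is applied to a process that exists for every bound.

**Remark 1.** When a bound does come from a martingale, the recipe of CWR extends it to $t\ge n$ with no loss and should be preferred. There is also an intermediate case. Suppose $X_t$ is a reverse submartingale and $\mathbb P(X_n>\log(1/\delta))\le\delta$ for *every* $\delta$. Applying the reverse maximal inequality to $(X_t-\log(1/\delta)+1)_+$, a device used by Bentkus (2004), gives error probability $e\delta$. Theorem 3.2 needs only one level $\delta$ and no submartingale, and it has the optimal constant.

## 4 PAC-Bayes Bounds for Bounded Losses

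In this section $f$ takes values in $[0,1]$.

### 4.1 Extending a single bound

**Corollary 4.1.** *Every $(n,\delta)$-bound satisfies (2) with probability at least $1-2\delta$. If the data are i.i.d. and $B(r,\rho)=r+b(\rho)$, then with probability at least $1-3\delta$,*
$$R(\rho)-\widehat R_t(\rho)\le\max\{1,n/t\}\,\big(b(\rho)+1/n\big)\quad\text{for all }t\ge1\text{ and all }\rho.\tag{3}$$

*Proof.* Every $z\in A$ satisfies $R(\rho)\le B(f_\rho[z],\rho)$. Apply Theorem 3.2 with $g=f_\rho$ and use the monotonicity of $B$. For $t\le n$ this gives $R(\rho)\le\frac tn\widehat R_t(\rho)+(1-\frac tn)R(\rho)+\frac1n+b(\rho)$, which rearranges to (3). ∎

Taking $g=1-f_\rho$ extends lower bounds on the same event, so two-sided bounds cost no more.

As an example, consider the 0–1 loss and a prior $\nu$ on a countable $\Theta$. Let $\overline{\mathrm{Bin}}(k,n,\delta)=\sup\{p:\mathbb P(\mathrm{Bin}(n,p)\le k)\ge\delta\}$. The exact Occam bound (Langford, 2005) states that, with probability at least $1-\delta$, every $\theta$ has $R(\theta)\le\overline{\mathrm{Bin}}(n\widehat R_n(\theta),n,\nu(\theta)\delta)$. The inequality in Theorem 3.2 is strict and error counts are integers. Hence, with probability at least $1-\delta$,
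$$R(\theta)\le\overline{\mathrm{Bin}}\big(\lceil n\widehat R_t(\theta)\rceil,\,n,\,\nu(\theta)\delta/2\big)\quad\text{for all }t\ge n\text{ and all }\theta.$$
Foong et al. (2021) show that the binomial tail bound cannot be derived from the generic PAC-Bayes theorem for convex functions, which is the theorem that CWR make time-uniform.

### 4.2 An iterated logarithm bound for every family

We now stitch over epochs, as in Howard et al. (2021). Fix a positive function $\ell$ with $\sum_{k\ge0}1/\ell(k)\le1$. Split $[2^k,2^{k+1})$ into $j_k=\lceil\log(k+2)\rceil$ half-open intervals of equal length. For $t\in[2^k,2^{k+1})$, let $\bar t$ be the least integer in the interval containing $t$, and put
$$\delta_t=\frac{\delta}{2j_k\ell(k)}.$$

**Corollary 4.2.** *Suppose $B_{n,\alpha}$ is an $(n,\alpha)$-bound for each $n$ and $\alpha$. With probability at least $1-\delta$,*
$$R(\rho)\le B_{\bar t,\delta_t}\big(\widehat R_t(\rho)+1/\bar t,\ \rho\big)\quad\text{for all }t\ge1\text{ and all }\rho.\tag{4}$$

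*Proof.* Apply Corollary 4.1 at each value of $\bar t$. The total error probability is at most $\sum_kj_k\cdot2\cdot\delta/(2j_k\ell(k))\le\delta$. ∎

The lag is less than $1+1/j_k=1+O(1/\log\log t)$. For any $\gamma>0$, the choice $\ell(k)\propto(k+2)\log^{1+\gamma}(k+2)$ gives
$$\log(1/\delta_t)=\log(1/\delta)+\log\log t+(2+\gamma)\log\log\log t+O(1).\tag{5}$$
Proposition 6.2 shows that $\gamma=0$ is impossible.

### 4.3 Convex statements and two data streams

Some bounds use more of the sample than its empirical risk. Empirical Bernstein bounds, for instance, place $P_n$ in a convex set, because the standard deviation is a concave function of the distribution.

**Corollary 4.3.** *Let $\mathcal C$ be a convex set of distributions, and suppose $P_n\in\mathcal C$ with probability at least $1-\delta$. With probability at least $1-2\delta$, every $P_t$ with $t\ge n$ is within total variation distance $1/n$ of $\mathcal C$.*

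*Proof.* Work on the event in the proof of Theorem 3.2(a). Let $\mathcal Q\subseteq\mathcal C$ be the convex hull of the empirical measures of the good subsamples of $Z^t$. Let $g$ range over the functions from $\{Z_1,\dots,Z_t\}$ to $[0,1]$. That proof shows $\max_g\min_{Q\in\mathcal Q}(Qg-P_tg)<1/n$. Von Neumann's minimax theorem exchanges the maximum and the minimum. ∎

Ville's inequality fails for martingales with two time parameters (see Manole and Ramdas, 2023, Section 2.4). The reflection principle, however, can be iterated.

**Corollary 4.4.** *Let $(Z_t)$ and $(Z'_s)$ be independent exchangeable streams, and let $A\subseteq\mathcal Z^n\times\mathcal Z^{n'}$ have probability at least $1-\delta$. With probability at least $1-4\delta$, for all $t\ge n$, $s\ge n'$ and $g,g':\mathcal Z\to[0,1]$, there is $(z,z')\in A$ with $g[z]<P_tg+1/n$ and $g'[z']<P'_sg'+1/n'$.*

*Proof.* Symmetrize $A$ in each block. Let $A'$ consist of the pairs $(\omega,z')\in\mathcal Z^\infty\times\mathcal Z^{n'}$ for which the process $U_t$, computed from $\omega$ and the section $\{z:(z,z')\in A\}$, stays below $1/2$. This set is measurable, and by Lemma 2.1 and Fubini's theorem it has probability at least $1-2\delta$. Repeat the construction for the second stream and the sections of $A'$, obtaining an event of probability at least $1-4\delta$. On it, argue as in Theorem 3.2(a) to find first $z'$ and then $z$. ∎

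## 5 PAC-Bayes Bounds for General Losses

For unbounded losses, no fixed slack can help, because it disappears when the loss is rescaled. We use a lag in its place. For $t>n$, let $p(t,n)$ be the least possible fraction of $n$-subsets with nonpositive sum among $t$ real numbers that sum to zero.

**Theorem 5.1.** *Let $B$ be an $(n,\delta)$-bound for an arbitrary loss, and let $I$ be a finite set of times greater than $n$. With probability at least $1-\delta/\min_{t\in I}p(t,n)$,*
$$R(\rho)\le B(\widehat R_t(\rho),\rho)\quad\text{for all }t\in I\text{ and all }\rho.$$

*Proof.* Define $U_t$ as in Theorem 3.2. By Lemma 2.1, with the stated probability $U_t<p(t,n)$ for all $t\in I$. Fix $t\in I$ and $\rho$. The numbers $f_\rho(Z_i)-\widehat R_t(\rho)$, $i\le t$, sum to zero. So at least a fraction $p(t,n)$ of the $n$-subsets $S$ have $f_\rho[Z_S]\le\widehat R_t(\rho)$. One of them has $Z_S\in A$, and the monotonicity of $B$ finishes the proof. ∎

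**Lemma 5.2.** *For $1\le n<t$, we have $p(t,n)\ge n(t-n)/(4t^2)$.*

The proof, in Appendix A.1, is a fourth-moment argument of the kind used by de la Peña and Montgomery-Smith (1995). For $0<\varepsilon\le1/2$, it follows that an $(n,\delta)$-bound holds unchanged throughout $(1+\varepsilon)n\le t\le(1+1/\varepsilon)n$ with probability at least $1-9\delta/\varepsilon$. Taking $\varepsilon=1/2$ and a union bound over $n=2^k$ gives the next result.

**Corollary 5.3.** *Let $B_{n,\alpha}$ be $(n,\alpha)$-bounds for an arbitrary loss. With probability at least $1-\delta$, for all $k\ge0$, all $t\in[\frac32\cdot2^k,\,3\cdot2^k)$ and all $\rho$,*
$$R(\rho)\le B_{2^k,\ \delta/(18\ell(k))}\big(\widehat R_t(\rho),\rho\big).$$

**Remark 2.** The Manickam–Miklós–Singhi conjecture states that $p(t,n)=n/t$ for $t\ge4n$. Recent preprints give proofs (e.g., Fan and Chen, 2026). With this value, Theorem 5.1 has error probability at most $N\delta/n$ on $I=[4n,N]$, and the constant $N/n$ is optimal by Proposition 6.1(iii). Nothing else in this paper uses that result.

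## 6 Lower Bounds

All the examples here have i.i.d. data and losses in $[0,1]$. The proofs are in Appendices A.2–A.4.

**Proposition 6.1** (The constants).

*(i) Let $\delta\in(0,1/2)$. There are $(n,\delta+o(1))$-bounds for which (2) fails with probability at least $2\delta-o(1)$ as $n\to\infty$, even if $1/n$ is replaced by any slack $o(n^{-1/2})$. The same holds for (3) restricted to $t\le n$.*

*(ii) The slack in (2) cannot be replaced by $c/n$ for any $c<\log2$. With no slack, no constant multiple of $\delta$ bounds the error probability.*

*(iii) With no slack, an $(n,\delta)$-bound can fail at a given time $t\ge n+2$ with probability at least $\delta t/(e(t-n))$. It can also fail with probability $(t/n-o(1))\delta$ as $\delta\to0$.*

Since $t^2/(n(t-n))=t/n+t/(t-n)$, part (iii) shows that Theorem 5.1 with Lemma 5.2 is optimal up to an absolute constant.

**Proposition 6.2** (The overhead). *There is a family of $(n,\alpha)$-bounds for which (4) almost surely fails infinitely often, whenever $1\le t/\bar t\le1+O(1/\log\log t)$ and $\delta_t$ satisfies (5) with $\gamma=0$.*

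We turn to the lag. For a convex function $\varphi$, write $\varphi_t(\theta)=\varphi(\widehat R_t(\theta),R(\theta))$. Corollary 5.1 of CWR states that with probability at least $1-\delta$, for all $t$ and $\rho$,
$$\lambda_s\mathbb E_\rho\varphi_t(\theta)\le\log\mathbb E_\nu\mathbb E\,e^{\lambda_s\varphi_s(\theta)}+D_{\rm KL}(\rho\|\nu)+\log(1/\delta)+\mathsf{IL}_t.\tag{6}$$
Here $s=2^{\lfloor\log_2t\rfloor}$ and $\mathsf{IL}_t=O(\log\log t)$. They would have preferred $s=t$.

**Proposition 6.3** (The lag). *Fix $\beta<1$ and $\delta\in(0,1)$. Modify (6) by taking $s=t$ and replacing $\mathsf{IL}_t$ by any function that is eventually at most $\beta\log t$. The modified statement can fail with probability arbitrarily close to one, even for finite $\Theta$, $\varphi(x,y)=y-2x$ and $\lambda_t$ proportional to $t$.*

A union bound over $t$ achieves $s=t$ with overhead $(1+o(1))\log t$. Without a lag, the union bound is therefore optimal to first order.

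## 7 Summary

For exchangeable data, time-uniformity follows from the statement of a generalization bound, provided that the bound is uniform over posteriors and monotone in the empirical risk. For bounded losses, the price is a factor $2$ in the error probability and the weight of one observation in the empirical risk. Any future improvement of a fixed-time bound of this form will have a time-uniform counterpart, however it is proved.

We have not determined the best slack constant, which lies in $[\log2,1]$, or whether the factor $3$ in Theorem 3.2(c) is optimal. Our results also do not cover the nonstationary losses and general dependent data that CWR treat with forward supermartingales.

## A Omitted Proofs

### A.1 Proof of Lemma 5.2

Some $n$-subset always has nonpositive sum. For $t\le4$ this gives $p(t,n)\ge1/6$, which suffices. Let $t\ge5$, and normalize the numbers so that $\sum y_i=0$ and $\sum y_i^2=1$. Let $W$ be the sum over a uniform $n$-subset, and put
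$$v=\frac{n(t-n)}{t(t-1)},\qquad w=v\,\frac{(n-1)(t-n-1)}{(t-2)(t-3)}\le\frac v3.$$
Then $\mathbb EW=0$, $\mathbb EW^2=v$ and
$$\mathbb EW^4=(v-6w)\sum y_i^4+3w\Big(\sum y_i^2\Big)^2.$$
Indeed, on the hyperplane $\sum y_i=0$ every symmetric quartic form is a combination of these two terms. The coefficients are determined by the vectors $(1,-1,0,\dots,0)$ and $(1,1,-1,-1,0,\dots,0)$, for which $\mathbb EW^4$ equals $2v$ and $4v+24w$.

Since $0\le\sum y_i^4\le1$, we get $\mathbb EW^4\le\max\{3w,v-3w\}\le v$. Hölder's inequality gives $v^3\le(\mathbb E|W|)^2\,\mathbb EW^4$, so $\mathbb E|W|\ge v$. On the other hand, $\mathbb E|W|=2\mathbb EW_-\le2\sqrt{v\,\mathbb P(W<0)}$. Hence $\mathbb P(W<0)\ge v/4$. ∎

### A.2 Proof of Proposition 6.1

Each example has a single hypothesis with a Bernoulli loss.

(i) Let $R=1/2$ and $B(r)=r+x/(2\sqrt n)$, where $x>0$ is the upper $\delta$-quantile of the standard normal law. The error probability at time $n$ tends to $\delta$. Let $X$ be a Brownian motion. By Donsker's theorem on $[0,L]$, followed by $L\to\infty$, the lower limits of the two time-uniform error probabilities are at least
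$$\mathbb P\Big(\sup_{s\ge1}X_s/s>x\Big)\quad\text{and}\quad\mathbb P\Big(\sup_{s\le1}X_s>x\Big).$$
By time inversion and the reflection principle, both equal $2\delta$.

(ii) Let $R=1-\lambda/n$ with $c<\lambda<\log2$, and let $B(r)=\mathbf 1\{r\ge1\}$. The error probability at time $n$ is $\delta=1-(1-\lambda/n)^n$, which is less than $1/2$ for large $n$. But $\widehat R_t+c/n\to1-(\lambda-c)/n<1$ almost surely, so the extension fails with probability one. If $c=0$, then $\lambda$, and hence $\delta$, can be arbitrarily small.

(iii) Let $R=q=1/(t-n)$ and $B(r)=\mathbf 1\{r\ge1/n\}$, so that $\delta=(1-q)^n$. At time $t$ the bound fails if exactly one loss equals $1$. This has probability $\delta\,tq(1-q)^{t-n-1}\ge\delta t/(e(t-n))$. For the second claim, let $R=1-q$ and $B(r)=\mathbf 1\{r\ge1\}$. The error probabilities at times $t$ and $n$ are $1-(1-q)^t$ and $1-(1-q)^n$. Their ratio tends to $t/n$ as $q\to0$. ∎

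### A.3 Proof of Proposition 6.2

Take a single Bernoulli$(1/2)$ loss. Let $B_{n,\alpha}(r)=r+q_n(\alpha)$, where $q_n(\alpha)$ is the least $q$ with $\mathbb P(R-\widehat R_n>q)\le\alpha$. The Berry–Esseen theorem gives, for $x>0$,
$$\mathbb P\big(2\sqrt n(R-\widehat R_n)>x\big)\le e^{-x^2/2}/x+n^{-1/2}.$$
Put $y_C(t)=(2\log\log t+3\log\log\log t+C)^{1/2}$. Under (5) with $\gamma=0$, it follows that $2\sqrt{\bar t}\,q_{\bar t}(\delta_t)\le y_C(t)$ for some $C$ and all large $t$. The lag and the slack change only the constant $C$. So (4) at a large time $t$ implies $2\sqrt t(R-\widehat R_t)\le y_{C'}(t)$.

By the Kolmogorov–Erdős test (Erdős, 1942), if $y$ is nondecreasing and $\int^\infty y(t)e^{-y(t)^2/2}\,dt/t=\infty$, then a simple random walk almost surely exceeds $\sqrt t\,y(t)$ infinitely often. For $y=y_{C'}$ the integrand has order $1/(t\log t\log\log t)$, so the integral diverges. ∎

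### A.4 Proof of Proposition 6.3

We arrange for a different hypothesis to dominate the log-moment term at each time. For large $T$, let $\Theta$ be the set of integers in $(T,\,T+T/\log T]$. Each observation is a vector $(\xi^j)_{j\in\Theta}$ of independent uniform signs. Put $\eta=\sqrt{2\log T/T}$ and
$$f(Z,j)=1-\frac j{3T}-\frac{\eta\,\xi^j}{12T},\qquad\nu(j)\propto e^{-j^2},\qquad\lambda_t=6Tt.$$
Let $S_t^j$ be the sum of the first $t$ copies of $\xi^j$. Then $\lambda_t\varphi_t(j)=-6Tt+2tj+\eta S_t^j$. For $t\in\Theta$, let $\rho$ be the point mass at $j=t$. We obtain
$$\begin{aligned}\lambda_t\mathbb E_\rho\varphi_t-D_{\rm KL}(\rho\|\nu)-\log\mathbb E_\nu\mathbb E\,e^{\lambda_t\varphi_t}&=\eta S_t^t-t\log\cosh\eta-\log\sum_{j\in\Theta}e^{-(j-t)^2}\\&\ge\eta S_t^t-t\eta^2/2-\log2.\end{aligned}$$

Fix $c\in(0,1)$ with $2c-1>\beta$. The variables $S_t^t$, $t\in\Theta$, are independent. By Stirling's formula, each exceeds $c\sqrt{2T\log T}$ with probability $T^{-c^2+o(1)}$. There are $T^{1-o(1)}$ of them, so with probability tending to one some $S^t_t$ does. At that time the last display is at least $(2c-1-o(1))\log T$, which exceeds $\beta\log t+\log(1/\delta)$ for large $T$. ∎

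## B Medians and Zero-Free Strips

We deduce Theorem 3.1 from a more general statement.

**Theorem B.1.** *Let $W$ be bounded with mean zero. Suppose $M(z)=\mathbb Ee^{zW}$ has no zero in the strip $|\operatorname{Im}z|<\pi$. Then $\mathbb P(W>-1)\ge1/2$.*

### B.1 Proof of Theorem 3.1

Let $y=\operatorname{Im}z$ satisfy $|y|<\pi$. For $x\in[0,1]$, the number $e^{zx}$ lies in the open half-plane $\mathcal H=\{w:\operatorname{Re}(we^{-iy/2})>0\}$. In the independent case, $\mathbb Ee^{zY}$ is thus a product of elements of $\mathcal H$, and is nonzero.

In the sampling case, $\binom tn\mathbb Ee^{zY}$ is the coefficient of $\zeta^{t-n}$ in $\prod_i(\zeta+e^{zx_i})$. By the Gauss–Lucas theorem, all zeros of the $(t-n)$th derivative of this polynomial lie in $-\mathcal H$. Since $0\notin-\mathcal H$, the coefficient is nonzero.

Now apply Theorem B.1 to $\pm(Y-\mathbb EY)$. ∎

### B.2 The characteristic function

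Let $W$ be as in Theorem B.1, with variance $\sigma^2$. Let $\Lambda=\log M$ on the strip, with $\Lambda(0)=0$. For $0\le u<\pi$, write $\Lambda(iu)=-a(u)+i\alpha(u)$.

**Lemma B.2.** *For $0<u<\pi$:*

*(i) $|M(i(2\pi-u))|\le e^{-a(u)}$;*

*(ii) $a'(u)=q(u)\sin u$, where $q$ is nondecreasing and $q\ge\sigma^2$;*

*(iii) $|\alpha(u)|\le\omega(u)a(u)$, where $\omega(u)=(u-\sin u)/(1-\cos u)$.*

*Proof.* We first adapt the reflection argument of Eremenko and Fryntov (2021, Lemma 1). Fix $d\in(0,\pi)$, and consider $G(z)=M(z-2id)/M(z)$ on $0\le\operatorname{Im}z\le d$. On the lower edge $|G|\le1$, since $|M(x+iy)|\le M(x)$. On the upper edge $|G|=1$, by conjugate symmetry.

To control the growth of $G$, suppose $|W|\le L$. For real $x$, the function $L(|x|+\pi)-\log|M(z)|$ is nonnegative and harmonic on the disc $|z-x|<\pi$. Its value at $x$ is at most $L(|x|+\pi)$, since $M(x)\ge1$. Harnack's inequality gives $-\log|M(x+iy)|=O(1+|x|)$ for $0\le y\le d$. Thus $|G(z)|\le e^{O(1+|z|)}$, and the Phragmén–Lindelöf theorem yields $|G|\le1$. That is,
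$$|M(x+i(2d-y))|\le|M(x+iy)|\qquad(0\le y\le d<\pi).$$
Letting $d\uparrow\pi$ proves (i). The same inequality shows that $|M(x+iy)|$ is nonincreasing in $y\in[0,\pi)$. Equivalently, $\operatorname{Im}\Lambda'\ge0$ on the upper half of the strip.

We use the following form of Nevanlinna's representation (Bhatia, 1997, Section V.4). Let $F$ be holomorphic on $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$ and real on $(-1,1)$, with $F(0)=0$ and $\operatorname{Im}F\ge0$ on the upper half-plane. Then, for a finite nonnegative measure $\mu$ on $[-1,1]$,
$$F(\tau)=\int\frac{2\tau}{1-s\tau}\,\mu(ds).$$
The map $\tau=\tanh(z/2)$ takes the strip conformally onto $\Omega$ and preserves upper halves. So the representation applies to $F(\tau)=\Lambda'(z)$, and $\Lambda''(0)=\sigma^2$ shows that $\mu$ has mass $\sigma^2$. Setting $z=iu$ and $v=\tan(u/2)$ gives
$$a'(u)=\int\frac{2v}{1+s^2v^2}\,\mu(ds),\qquad\alpha'(u)=-\int\frac{2sv^2}{1+s^2v^2}\,\mu(ds).$$
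Since $\sin u=2v/(1+v^2)$, claim (ii) holds with $q(u)=\int\frac{1+v^2}{1+s^2v^2}\,\mu(ds)$.

For (iii), by linearity and symmetry it suffices to treat a unit mass at $s\in(0,1]$. Integrating and substituting $w=sv$ gives $a(u)=\int p_s(w)\,dw$ and $|\alpha(u)|=\int w\,p_s(w)\,dw$, where
$$p_s(w)=\frac{4w}{(1+w^2)(s^2+w^2)}\,\mathbf 1\{0<w<s\tan(u/2)\}.$$
The ratio $p_s/p_1$ is nonincreasing on $(0,\tan(u/2))$. By Chebyshev's association inequality, $|\alpha(u)|/a(u)$ is therefore largest at $s=1$. There $a(u)=1-\cos u$ and $|\alpha(u)|=u-\sin u$. ∎

### B.3 Proof of Theorem B.1

If $\sigma^2\le1$, Cantelli's inequality gives $\mathbb P(W\le-1)\le\sigma^2/(1+\sigma^2)\le1/2$. We therefore assume $\sigma^2>1$.

*Step 1: smoothing.* Let
$$H(x)=2\int_0^1\Big[(1-s)\cot\pi s+\frac1\pi\Big]\sin(2\pi sx)\,ds,\qquad K(x)=2\int_0^1(1-s)\cos(2\pi sx)\,ds.$$
Beurling's inequality states that $|\operatorname{sgn}x-H(x)|\le K(x)$ for all real $x$ (Vaaler, 1985, Lemma 5 and Theorem 6). As $H(0)-K(0)=-1$, it implies $H(x)-K(x)\le2\cdot\mathbf 1\{x>0\}-1$. Put $x=W+1$, substitute $u=2\pi s$, and take expectations. We get
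$$\pi^2\big(2\mathbb P(W>-1)-1\big)\ge J:=\int_0^{2\pi}\operatorname{Im}\big(\kappa(u)M(iu)\big)\,du,$$
where
$$\kappa(u)=e^{iu}\Big[1+\Big(\pi-\frac u2\Big)\Big(\cot\frac u2-i\Big)\Big],\qquad\operatorname{Im}\kappa(u)=\pi-\frac u2+\sin u.$$
It remains to show that $J\ge0$. By Lemma B.2(i) and (iii), and since $|e^{i\alpha}-1|\le|\alpha|$,
$$J\ge\int_0^\pi e^{-a(u)}\Big[\operatorname{Im}\kappa(u)-|\kappa(2\pi-u)|-|\kappa(u)|\,\omega(u)\,a(u)\Big]du.\tag{7}$$

*Step 2: the kernel.* Put $x=u/2\in(0,\pi/2)$ and
$$\psi(x)=1-x\cot x=2\sum_{k\ge1}\zeta(2k)(x/\pi)^{2k}.$$
The coefficients are positive, so $x^2/3\le\psi(x)\le4x^2/\pi^2$, and $\psi'(x)/x$ is increasing. It follows that
$$|\kappa(2\pi-u)|=\sqrt{x^2+\psi(x)^2}\le x\sqrt{1+4/\pi^2}\le0.6u.$$
The first two terms in the bracket of (7) thus sum to at least $h(u):=\pi+\sin u-1.1u$. The function $h$ is decreasing, $h(\pi/2)>2.4$, and $\int_{\pi/2}^\pi h=1+0.0875\pi^2>0$.

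Next let $r=x(\pi-x)<2.5$. Then
$$x^2|\kappa(u)|^2=\big(\pi-(\pi-x)\psi(x)\big)^2+r^2\le\Big(\pi-\frac{rx}3\Big)^2+r^2=\pi^2+rx\Big(\frac\pi3-x+\frac{rx}9\Big).$$
Since $r/9<0.28$ and $x(\pi/3-0.72x)<0.4$, this is at most $\pi^2+1<3.3^2$.

Finally, $\omega(u)=\psi'(x)$. So $\omega(u)/x$ is increasing, with value $2-4/\pi<0.727$ at $u=\pi/2$ and value $1$ at $u=\pi$. Hence $|\kappa|\omega\le2.4$ on $(0,\pi/2]$, and $|\kappa|\omega\le3.3$ on $(0,\pi)$. Inequality (7) now gives
$$J\ge2.4\int_0^{\pi/2}(1-a)e^{-a}\,du+\int_{\pi/2}^\pi he^{-a}\,du-3.3\int_{\pi/2}^\pi ae^{-a}\,du.\tag{8}$$
Both $h$ and $e^{-a}$ decrease, so the middle integral is nonnegative by Chebyshev's association inequality.

*Step 3: the remaining integrals.* By Lemma B.2(ii), $a(u)\le a'(u)\tan(u/2)$, and $a(u)/(1-\cos u)$ is nondecreasing. Let $c=a(\pi/2)\ge\sigma^2>1$. Then $a(u)\le c(1-\cos u)$ for $u\le\pi/2$, and the reverse inequality holds for $u\ge\pi/2$.

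Integration by parts gives
$$\int_0^{\pi/2}ae^{-a}\,du\le\int_0^{\pi/2}\tan(u/2)\,a'e^{-a}\,du=-e^{-c}+\int_0^{\pi/2}\frac{e^{-a}}{1+\cos u}\,du.$$
On this range $e^{c-a}\ge e^{c\cos u}\ge e\,c\cos u$. Therefore
$$\int_0^{\pi/2}(1-a)e^{-a}\,du\ge e^{-c}\Big(1+ec\int_0^{\pi/2}\frac{\cos^2u}{1+\cos u}\,du\Big)=e^{-c}\Big(1+e\big(2-\tfrac\pi2\big)c\Big)\ge e^{-c}\Big(1+\frac{7c}6\Big),$$
because $e(2-\pi/2)=1.16669\ldots>7/6$.

For the last integral in (8), write $u=\frac\pi2(1+s)$ with $0\le s<1$. Concavity of $1-\cos u$ on $[\pi/2,\pi]$ gives $a(u)\ge c(1+s)\ge1$. Since $ye^{-y}$ decreases for $y\ge1$ and never exceeds $e^{-1}$,
$$\int_{\pi/2}^\pi ae^{-a}\,du\le\frac\pi2e^{-c}\int_0^1c(1+s)e^{-cs}\,ds\le\frac\pi2e^{-c}\big(1-e^{-c}+e^{-1}\big)\le\frac\pi4e^{-c}(1+c).$$
The final step uses $e^{-1}-e^{-c}\le(c-1)/2$. Substituting both estimates into (8), and using $3.3\pi/4<2.6$, we conclude that
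$$J\ge e^{-c}\big(2.4+2.8c-2.6(1+c)\big)=0.2\,e^{-c}(c-1)\ge0.\qquad∎$$
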